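# A short proof of matching agreement for graph diffusion distance

Claude

*Autonomous unpublished manuscript*

### One exchange by maximum and minimum

**Abstract.** Scott and Mjolsness compute their linear graph diffusion distance by matching two Laplacian spectra while a time-scaling parameter varies. Their procedure rests on an agreement theorem: an assignment shared by optimal matchings at two parameter values persists at all values in between. We prove this theorem by a single exchange, which replaces two sorted matchings by their pointwise maximum and minimum. No decomposition into runs or alternating paths is needed. The proof covers arbitrary optimal matchings, including the ties caused by repeated eigenvalues, which the original argument does not treat. We then deduce the correctness of the procedure.

## 1 Introduction

Two graphs can be compared through the way heat spreads on them. Hammond, Gur and Johnson [2] defined such a distance for graphs of equal size. Scott and Mjolsness [1] extended it to graphs of different sizes by optimizing over a prolongation matrix and a time-scaling factor $\alpha$. In the linear version of their distance, each value of $\alpha$ gives an assignment problem between two lists of eigenvalues.

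The central result behind their algorithm is that assignments common to optimal solutions at the two ends of an interval can be frozen throughout that interval [1, Theorem 5]. In this work we give a simpler proof of that result, stated below as Theorem 2. We also prove the two companion statements used by the algorithm [1, Theorems 4 and 6]. No result of [1] is assumed. The triangle inequalities and product bound of [1] are independent of these statements and are not treated here.

### 1.1 Prior Work

The relevant arguments all compare two optimal solutions by exchanging parts of them. We distinguish them by whether the exchange is *local*, made separately on each piece of a decomposition, or *global*. Theorem numbers and comparisons refer to the arXiv version of [1].

#### 1.1.1 Runs of Indices (local)

The proof in [1] first sorts the optimal matchings and then shows that they move monotonically with $\alpha$. For the second step it partitions the indices into "runs" and argues that the displacement has constant sign on each run. It then combines two optimality inequalities per run, which requires each run to be exchangeable on its own.

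We keep the plan of sorting and then proving monotonicity, as well as the cancellation of cross terms. The runs, and everything that must be checked about them, are removed.

#### 1.1.2 Alternating Paths (local)

Rote [3] earlier studied least-squares matching of $m$ points into $n$ points under translation along a line. He showed that the matched subset advances monotonically, so that at most $m(n-m)+1$ regions of optimality are met. Ben-Avraham et al. [4] develop this theory by decomposing the symmetric difference of two matchings into alternating paths and cycles. That method also handles points in the plane. For points on a line, as here, the decomposition can be avoided.

#### 1.1.3 Maximum and Minimum (global)

Comparing two optimizers with their meet and join is the standard device of monotone comparative statics, as in Topkis [5]. Our contribution is to apply it to sorted eigenvalue matchings and to resolve the ties. The exchange is automatically feasible, and its effect on the cost is a sum of terms of one sign. We write it out in full, so no lattice theorem is needed.

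### 1.2 Definitions

- **Graph Laplacian:** $L(G)$ is the adjacency matrix of the undirected graph $G$ minus its degree matrix. We fix graphs $G_1,G_2$ with $m\le n$ vertices respectively, and write $L_1,L_2$ for their Laplacians.
- **Spectra:** $0\le a_1\le\dots\le a_m$ and $0\le b_1\le\dots\le b_n$ are the eigenvalues of $-L_1$ and $-L_2$.
- **Matching:** an injection $s:\{1,\dots,m\}\to\{1,\dots,n\}$. Its *pairs* are the $(j,s(j))$. It is *sorted* if $s(1)<\dots<s(m)$.
- **Relabelling:** a permutation of indices among equal $a$'s and among equal $b$'s. If both spectra are simple, the only relabelling is the identity.

## 2 Graph Diffusion Distance Definitions

The linear diffusion distance of [1] is given by
$$
\tilde D^2(G_1,G_2)=\inf_{\alpha>0}\ \min_{P^TP=I}\ \left\|\tfrac1\alpha PL_1-\alpha L_2P\right\|_F^2 ,
$$
where $P$ is a real $n\times m$ matrix. The associated Linear Assignment Problem (LAP) gives a matching $s$ the cost
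$$
f_s(\alpha)=\sum_{j=1}^m\left(\frac{a_j}{\alpha}-\alpha b_{s(j)}\right)^2
=\sum_{j=1}^m\left(\frac{a_j^2}{\alpha^2}-2a_jb_{s(j)}+\alpha^2b_{s(j)}^2\right). \tag{1}
$$
We call $s$ *optimal at* $\alpha>0$ if it minimizes $f_s(\alpha)$ over all matchings. In [1], such matchings are said to yield optimal upper bounds for $\tilde D^2$. Relabelling a matching does not change its cost at any $\alpha$.

## 3 Optimal Time Conversion, $\alpha$

### 3.1 Algorithm Development

The search in Algorithm 1 of [1] can be written recursively. It is a parametric search of the kind introduced by Eisner and Severance [6], accelerated by freezing common pairs.

> **Sweep**$(s_1,\alpha_1,s_3,\alpha_3)$, where $s_1$ is optimal at $\alpha_1$ and $s_3$ is optimal at $\alpha_3>\alpha_1$:
>
> 1. Record $s_1$ and $s_3$. Choose $\alpha_2\in[\alpha_1,\alpha_3]$ with $f_{s_1}(\alpha_2)=f_{s_3}(\alpha_2)$.
> 2. Freeze the pairs common to $s_1$ and $s_3$, and solve the LAP at $\alpha_2$ on the remaining indices. Call the combined matching $s_2$.
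> 3. If $f_{s_2}(\alpha_2)<f_{s_1}(\alpha_2)$, call Sweep$(s_1,\alpha_1,s_2,\alpha_2)$ and Sweep$(s_2,\alpha_2,s_3,\alpha_3)$.

The point $\alpha_2$ exists because $f_{s_1}-f_{s_3}$ is continuous, nonpositive at $\alpha_1$ and nonnegative at $\alpha_3$. We obtain the two initial matchings by solving the LAP at the endpoints, since the fixed starting matchings of [1] need not be optimal there.

### 3.2 Algorithm Correctness Proof

We first connect the LAP to the distance. Only the inequality "$\le$" below is proved in [1]. The reverse inequality is the classical argument of Hoffman and Wielandt [7]. Neither is used in the proof of Theorem 2.

**Theorem 1.** *For every $\alpha>0$,*
$$
\min_{P^TP=I}\left\|\tfrac1\alpha PL_1-\alpha L_2P\right\|_F^2=\min_s f_s(\alpha).
$$

*Proof.* Write $-L_1=U_1\operatorname{diag}(a)U_1^T$ and $-L_2=U_2\operatorname{diag}(b)U_2^T$ with $U_1,U_2$ orthogonal. In terms of $Q=U_2^TPU_1$, the constraint is $Q^TQ=I$ and the objective is $\sum_{i,j}Q_{ij}^2(a_j/\alpha-\alpha b_i)^2$. Taking $Q$ to be the 0–1 matrix of a matching gives "$\le$".

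Conversely, complete $Q$ to an $n\times n$ orthogonal matrix. Its squared entries form a doubly stochastic matrix, and by Birkhoff's theorem [8] every such matrix is a convex combination of permutation matrices. Restricting to the first $m$ columns expresses the objective as a convex combination of costs $f_s(\alpha)$. ∎

We now come to the main theorem. We prove it for any two nondecreasing lists of nonnegative numbers of lengths $m\le n$.

**Theorem 2 (matching agreement).** *Let $0<\alpha_1\le\alpha_2\le\alpha_3$, and let $s_1$ and $s_3$ be optimal at $\alpha_1$ and $\alpha_3$ respectively.*

*(a) Some matching optimal at $\alpha_2$ contains all pairs common to $s_1$ and $s_3$.*

*(b) If $\alpha_1<\alpha_2<\alpha_3$, then every matching $s_2$ optimal at $\alpha_2$ contains all these pairs after a relabelling.*

*Proof.* We use two lemmas. The first is the usual uncrossing step, and the second is the global exchange.

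**Lemma 1.** *Every optimal matching can be relabelled to be sorted.*

*Proof.* If $j<k$ and $s(j)>s(k)$, swapping these two values lowers the cost by
$$
2(a_k-a_j)\left(b_{s(j)}-b_{s(k)}\right)\ge0 .
$$
By optimality one factor vanishes, so the swap is a relabelling. Finitely many such swaps sort $s$. ∎

**Lemma 2.** *If $r$ and $s$ are sorted and optimal at $\alpha$ and $\beta>\alpha$ respectively, then $b_{s(j)}\le b_{r(j)}$ for all $j$.*

*Proof.* The pointwise maximum $p=\max(r,s)$ and minimum $q=\min(r,s)$ are strictly increasing, so they are matchings. By optimality and (1),
$$
0\le f_p(\alpha)+f_q(\beta)-f_r(\alpha)-f_s(\beta)
=\sum_{j:\ r(j)<s(j)}(\alpha^2-\beta^2)\left(b_{s(j)}^2-b_{r(j)}^2\right). \tag{2}
$$
No summand is positive, and an index with $b_{s(j)}>b_{r(j)}$ would give a negative one. ∎

Part (a) follows from (b), except when $\alpha_2$ is an endpoint, where we take $s_1$ or $s_3$. So let $\alpha_1<\alpha_2<\alpha_3$, and let $s_2$ be optimal at $\alpha_2$.

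*Simple spectra.* All three matchings are sorted by Lemma 1, and Lemma 2 gives $s_3(j)\le s_2(j)\le s_1(j)$ for all $j$. Hence $s_2$ agrees with $s_1$ and $s_3$ wherever they agree with each other. This finishes the proof when no eigenvalue is repeated.

*General spectra.* Say that $s$ *joins* $x$ to $y$ if $(a_k,b_{s(k)})=(x,y)$ for some $k$. We claim that if $s_1$ and $s_3$ both join $a_j$ to $b_i$, then so does $s_2$.

The claim is unaffected by relabelling, so in proving it we may take all three matchings to be sorted. Choose $k,l$ with $a_k=a_l=a_j$ and $b_{s_1(k)}=b_{s_3(l)}=b_i$. Lemma 2 gives
$$
b_{s_2(k)}\le b_i\le b_{s_2(l)} .
$$
If either inequality is an equality, the claim holds. If both are strict, then $s_2$ must use the index $i$. Otherwise, by strict convexity of $y\mapsto(a_j/\alpha_2-\alpha_2y)^2$, reassigning one of $k,l$ to $i$ would lower the cost. So $i=s_2(h)$ for some $h$. Since $s_2$ is sorted, $k<h<l$, and therefore $a_h=a_j$. This proves the claim.

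Now let $(j,i)$ be a pair common to the original $s_1$ and $s_3$. By the claim, we can relabel $s_2$ to contain it. Delete the entries $a_j$ and $b_i$ from the lists. What remains of each matching is still optimal at its own parameter, since any improvement could be extended by $(j,i)$. Induction on the number of common pairs gives (b). ∎

**Remark.** The statement in [1] refers to "the" optimal matching at $\alpha_2$. When that matching is unique, (a) is exactly this statement. When it is not, neither qualification in (b) can be dropped. Write a matching as its list of values.

- For $G_1=G_2=K_3$, both spectra are $(0,3,3)$, and both $(1,2,3)$ and $(1,3,2)$ are optimal at every $\alpha$. So relabelling is needed.
- For the paths on two and three vertices, $a=(0,2)$ and $b=(0,1,3)$. The matching $(1,3)$ is optimal for all $\alpha\le1$, but $(1,2)$ is also optimal at $\alpha=1$. So (b) can fail at an endpoint.

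It remains to justify the stopping rule.

**Theorem 3.** *In the setting of Theorem 2, suppose that $f_{s_1}(\alpha_2)=f_{s_3}(\alpha_2)$. Then either some matching is strictly cheaper than both at $\alpha_2$, or $s_1$ is optimal throughout $[\alpha_1,\alpha_2]$ and $s_3$ is optimal throughout $[\alpha_2,\alpha_3]$.*

*Proof.* By (1), the difference of two cost functions is affine in $\alpha^2$. A matching optimal at both ends of an interval is therefore optimal throughout it. If no matching is cheaper at $\alpha_2$, this applies to both $s_1$ and $s_3$. ∎

**Corollary 1.** *Sweep terminates, and for every $\alpha$ in its initial interval it records a matching optimal at $\alpha$.*

*Proof.* By Theorem 2(a), step 2 returns an optimum of the full LAP. By Theorem 3, a call that does not recurse has covered its interval.

For termination, put $B_s=\sum_jb_{s(j)}^2$, the coefficient of $\alpha^2$ in (1). When a call recurses, $f_{s_2}-f_{s_1}$ is nonnegative at $\alpha_1$ and negative at $\alpha_2$. Hence $\alpha_1<\alpha_2$ and $B_{s_1}>B_{s_2}$. Likewise $\alpha_2<\alpha_3$ and $B_{s_2}>B_{s_3}$. Since $B_s$ takes finitely many values, the recursion is finite. ∎

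Distinct cost curves cross at most once, so a sufficiently wide initial interval contains all crossings in its interior. The recorded list then contains an optimum for every $\alpha>0$. Taking the infimum of (1) over $\alpha$ and applying Theorem 1 gives the distance itself:
$$
\tilde D^2(G_1,G_2)=2\min_{s\ \text{recorded}}\left(\sqrt{B_s\sum_ja_j^2}-\sum_ja_jb_{s(j)}\right).
$$

## 4 Conclusion

Matching agreement holds because sorted matchings are closed under pointwise maximum and minimum. This reduces the run-by-run analysis of [1] to the single computation (2). A short convexity argument extends the result to repeated eigenvalues, so freezing common pairs is valid however the LAP solver breaks ties.
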